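\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\zero}{\mathbf{0}}

\title{A Folding Proof of Threshold Optimality in Remote Estimation of
Symmetric Unimodal Sources with an Energy Harvesting Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor powered by random, independent energy arrivals decides when to
report a source to an estimator over an error-free channel. The objective is
the expected sum of transmission costs and distortions over a finite horizon.
We treat random walks on $\mathbb Z$ or $\mathbb R^n$ whose increments have
radially non-increasing densities, with distortion non-decreasing in the size
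of the error. We give a short proof that it is jointly optimal to hold the
last reported value and to transmit when the error reaches a threshold
depending on time and stored energy. This yields the main theorems of Nayyar,
Ba\c{s}ar, Teneketzis and Veeravalli, both for integer sources and for
isotropic Gaussian sources with scaled orthogonal dynamics. The proof folds
the estimates used during silence across a hyperplane, and checks by comparing
pairs of mirror points that the cost does not go up. Finitely many folds make
these estimates constant. No belief states or rearrangement theorems are
needed.
\end{abstract}

\section{Introduction}

A sensor that lives on harvested energy cannot report everything it sees. It
must ration its transmissions, and the receiver must estimate the source in
the gaps between them. The two act on different information, so designing
their strategies together is a decentralized problem.

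Nayyar, Ba\c{s}ar, Teneketzis and Veeravalli \cite{NBTV} solved this problem
over a finite horizon for integer random walks with symmetric unimodal steps,
and for isotropic Gaussian sources with scaled orthogonal dynamics. For the
distortions they consider, the optimal estimator extrapolates from the last
report and the optimal sensor uses a threshold on the resulting error
\cite[Theorems 3 and 5]{NBTV}. Our purpose is to give one short,
self-contained proof of both theorems.

The established method is due to Hajek, Mitzel and Yang \cite{HMY} and Lipsa
and Martins \cite{LM}. It compares the estimator's conditional distributions
by majorization, and relies on Riesz's rearrangement inequality or a discrete
counterpart. In \cite{NBTV} it is combined with a dynamic program over beliefs
and carried out separately for the two sources. Related comparisons appear in
later work on lossy channels \cite{CM} and on feedback control \cite{SBHJ}.

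Molin and Hirche \cite{MH} found another route for scalar linear sources with
symmetric unimodal noise, squared error and no battery. Theirs is the closest
estimation argument to ours. They describe the estimator by its outputs during
silence, rescale the source to a random walk, and compare the sensor's value
function at mirror points. They then use a Lyapunov argument to analyze the
convergence of alternating minimization. We use the same description and
rescaling, but compare the value functions of two different estimators, which
removes the need for a convergence analysis.

Comparison across a hyperplane is the classical method of polarization
\cite{BT,BS}. Sousi and Winkler \cite{SW} used it to study a random walk
chasing a moving target. We borrow from them the idea of bringing a trajectory
to rest by finitely many reflections, and the splitting of a transition kernel
used in Step~4 of the Appendix. What we add is that the comparison survives
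the minimization in the sensor's Bellman equation, and that this settles the
joint design problem.

The obstacle in any proof is that silence carries information. A sensor could,
for example, report upward movements more readily than downward ones, and the
estimator could then lower its estimate while it hears nothing. We must show
that no such arrangement helps.

\subsection{Notation}
We write $X_{1:t}$ for $(X_1,\dots,X_t)$ and $|\cdot|$ for the Euclidean norm.
The space $\cS$ is either $\mathbb Z$ with counting measure or $\mathbb R^n$
with Lebesgue measure; densities are taken with respect to this measure. All
functions and strategies are Borel. Value functions take values in
$[0,\infty]$, with $0\cdot\infty=0$, and are never subtracted.

\subsection{Organization}
Section~\ref{sec:PF} states the problem, and Section~\ref{sec:prelim}
introduces a recursion. Section~\ref{sec:main} proves the theorem for random
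walks. Section~\ref{sec:gauss} deduces the Gaussian theorem,
Section~\ref{sec:special} notes two special cases, and
Section~\ref{sec:conc} concludes. The Appendix verifies the folding
inequality.

\section{Problem Formulation}\label{sec:PF}

\subsection{The System Model}
The source is a random walk in $\cS$:
\[
 X_0=0,\qquad X_{t+1}=X_t+Z_t,\qquad 0\le t<T.
\]
Thus $Z_0$ is the first state $X_1$. At time $t\in\{1,\dots,T\}$ the battery
holds $E_t\in\{0,\dots,B\}$ units. The sensor chooses $U_t\in\{0,1\}$ with
$U_t\le E_t$, and the estimator receives $Y_t=(X_t,E_t)$ if $U_t=1$ and the
blank symbol $Y_t=\epsilon$ otherwise. A non-negative integer amount $N_t$ of
energy then arrives, so that
\[
 E_{t+1}=\min\{E_t-U_t+N_t,\,B\}.
\]
The variable $E_1$, the $Z_t$ and the $N_t$ are mutually independent. To treat
the first step like the others, we set $E_0=E_1$ and $U_0=N_0=0$.

\subsection{Decision Strategies}
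A sensor strategy $\mathbf f$ and an estimation strategy $\mathbf g$ are
sequences of maps
\[
 U_t=f_t(X_{1:t},E_{1:t},Y_{1:t-1},\Omega),\qquad
 \hat X_t=g_t(Y_{1:t})\in\cS.
\]
Here $\Omega$ is independent of all the variables $E_1,Z_t,N_t$ and supplies
any randomization the sensor wishes to use.

\subsection{The Optimization Problem}
\begin{problem}\label{prob:main}
Given $c\ge0$ and distortion functions $\rho_t$, minimize over all
$(\mathbf f,\mathbf g)$ the cost
\[
 J(\mathbf f,\mathbf g)=\E\sum_{t=1}^T C_t,\qquad
 C_t:=cU_t+\rho_t(|X_t-\hat X_t|).
\]
\end{problem}
We make two assumptions throughout.
\begin{enumerate}
\item[(A1)] Each $Z_t$ has a density $z\mapsto\mu_t(|z|)$, where
$\mu_t:[0,\infty)\to[0,\infty)$ is non-increasing.
\item[(A2)] Each $\rho_t:[0,\infty)\to[0,\infty)$ is non-decreasing, and
$\rho_t(0)=0$.
\end{enumerate}

\begin{remark}
On $\mathbb Z$, (A1) is the condition called ``a.s.u.\ and even'' in
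\cite{NBTV}, so it holds for the ``neat'' sources of that paper. Its
distortions $\mathbf 1_{\{x\ne\hat x\}}$ and $|x-\hat x|^k$, $k>0$, satisfy
(A2). Independence of $E_1$ from the source is used there implicitly, in the
form of the initial belief.
\end{remark}

\textbf{Discussion of the Approach:} As long as the sensor is silent, the
estimator reads its outputs from a list that was fixed at the last report.
Against such a list the sensor faces a stopping problem. We show that folding
the list across a hyperplane, towards the present position of the source,
cannot increase the value of this problem. Hence the best list is constant. A
standard verification argument then handles all strategy pairs at once.

\section{Preliminary Results}\label{sec:prelim}

A \emph{plan} is a sequence $a=(a_1,\dots,a_T)\in\cS^T$, to be thought of as
the estimates used during silence. Let $\zero$ be the zero plan. For every
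plan $a$, set $V_T^a:=0$, and for $t=T,\dots,1$ define
\begin{align}
 K_t(e)&:=c+V_t^{\zero}(0,e-1)\quad(e\ge1),\qquad K_t(0):=\infty,
   \label{eq:K}\\
 W_t^a(x,e)&:=\min\bigl\{K_t(e),\ \rho_t(|x-a_t|)+V_t^a(x,e)\bigr\},
   \label{eq:W}\\
 V_{t-1}^a(x,e)&:=\E\,W_t^a\bigl(x+Z_{t-1},\,\min\{e+N_{t-1},B\}\bigr).
   \label{eq:V}
\end{align}
By Tonelli's theorem these functions are jointly Borel in $(a,x)$.

Informally, $W_t^a$ and $V_t^a$ are the remaining costs before and after
stage $t$, if the estimator follows $a$ until the next report and holds the
latest report from then on. The proof uses only the definitions. The important
feature is that the cost $K_t(e)$ of transmitting depends on neither $a$
nor $x$.

The recursion is translation invariant. If $a_s=b$ for all $s\ge t$, backward
induction gives
\begin{equation}\label{eq:shift}
 V_t^a(x,e)=V_t^{\zero}(x-b,e),\qquad W_t^a(x,e)=W_t^{\zero}(x-b,e),
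\end{equation}
the second identity being for $t\ge1$.

\section{Characterizing Optimal Strategies}\label{sec:main}

\subsection{Definitions}
\begin{definition}[Fold]
For distinct $p,q\in\cS$, let $H=\{x\in\cS:|x-p|\le|x-q|\}$, and let $\bar x$
be the mirror image of $x$ in the perpendicular bisector of $p$ and $q$. (On
$\mathbb Z$, $\bar x=p+q-x$.) The \emph{fold of $q$ onto $p$} is the map
$\phi$ with $\phi(x)=x$ for $x\in H$ and $\phi(x)=\bar x$ otherwise. It acts
on plans entry by entry.
\end{definition}

Note that $\phi(p)=\phi(q)=p$. Reflection is a measure-preserving isometry of
$\cS$, and
\begin{equation}\label{eq:mirror}
 |x-y|=|\bar x-\bar y|\ \le\ |x-\bar y|=|\bar x-y|
 \qquad\text{for } x,y\in H.
\end{equation}
Indeed, $|x-\bar y|^2-|x-y|^2$ is four times the product of the distances of
$x$ and $y$ from the bisector.

\begin{definition}[Relation $\lhd$]
Given a fold and functions $u,v:\cS\to[0,\infty]$, write $u\lhd v$ if for
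every $x\in H$,
\begin{equation}\label{eq:rel}
 u(x)\le\min\{v(x),v(\bar x)\}
 \qquad\text{and}\qquad
 u(x)+u(\bar x)\le v(x)+v(\bar x).
\end{equation}
\end{definition}

This is a two-point form of weak majorization. We will use only the first
inequality; the second is there to make an induction close.

\subsection{Analysis}
\begin{claim}\label{claim:fold}
For every fold $\phi$, plan $a$, energy level $e$ and time $0\le t\le T$,
\[
 V_t^{\phi(a)}(\cdot,e)\lhd V_t^a(\cdot,e).
\]
\end{claim}
\begin{proof}
See the Appendix.
\end{proof}

The claim determines both the estimator and the shape of the sensor's rule.

\begin{lemma}\label{lem:main}
For all $t$ and $e$:
\begin{enumerate}
\item[(i)] $V_t^a(x,e)\ge V_t^{\zero}(0,e)$ for every plan $a$ and every $x$;
\item[(ii)] $V_t^{\zero}(x,e)\le V_t^{\zero}(y,e)$ whenever $|x|\le|y|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If some entry $a_s$ differs from $x$, fold $a_s$ onto $x$. Since $x\in H$,
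Claim~\ref{claim:fold} gives $V_t^{\phi(a)}(x,e)\le V_t^a(x,e)$. Moreover,
$\phi(a)$ has more entries equal to $x$ than $a$ has. After at most $T$ folds
the plan is $(x,\dots,x)$, whose value at $(x,e)$ is $V_t^{\zero}(0,e)$ by
\eqref{eq:shift}.

(ii) If $x\ne y$, fold $y$ onto $x$. Then $0\in H$, so $\phi(\zero)=\zero$,
and Claim~\ref{claim:fold} gives
$V_t^{\zero}(x,e)\le V_t^{\zero}(\bar x,e)=V_t^{\zero}(y,e)$.
\end{proof}

\subsection{Optimal Thresholds}
Set $r_t(0):=\infty$ and, for $e\ge1$,
\begin{equation}\label{eq:r}
 r_t(e):=\inf\bigl\{|d| : d\in\cS,\
 \rho_t(|d|)+V_t^{\zero}(d,e)\ge K_t(e)\bigr\},
\end{equation}
where $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:main}
Under (A1) and (A2), Problem~\ref{prob:main} is solved by the pair
$(\mathbf f^*,\mathbf g^*)$ given by $\hat X_0=0$ and
\[
 U_t=1\iff|X_t-\hat X_{t-1}|\ge r_t(E_t),\qquad
 \hat X_t=\begin{cases}X_t&\text{if }U_t=1,\\
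 \hat X_{t-1}&\text{if }U_t=0.\end{cases}
\]
The minimum cost is $\E\,V_0^{\zero}(0,E_1)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take any pair $(\mathbf f,\mathbf g)$. For $0\le t\le T$,
let $P_t\in\cS^T$ be the sequence of estimates that $\mathbf g$ produces from
the messages $(Y_1,\dots,Y_t,\epsilon,\dots,\epsilon)$, and put
\[
 M_t:=V_t^{P_t}(X_t,E_t-U_t).
\]
On every sample path, for $1\le t\le T$,
\begin{equation}\label{eq:step}
 C_t+M_t\ \ge\ W_t^{P_{t-1}}(X_t,E_t).
\end{equation}
To see this, consider the two decisions. If $U_t=0$, then $P_t=P_{t-1}$ and
$\hat X_t$ is the $t$-th entry of this plan, so the left side equals the
second term of the minimum in \eqref{eq:W}. If $U_t=1$, then by
Lemma~\ref{lem:main}(i) the left side is at least
$c+V_t^{\zero}(0,E_t-1)=K_t(E_t)$, which is the first term.

The pair $(Z_{t-1},N_{t-1})$ is independent of
$(P_{t-1},X_{t-1},E_{t-1}-U_{t-1})$. By \eqref{eq:V}, the right side of
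\eqref{eq:step} therefore has expectation $\E M_{t-1}$. Thus
$\E M_{t-1}\le\E C_t+\E M_t$. Chaining these inequalities, and using $M_T=0$
and Lemma~\ref{lem:main}(i), we get
\begin{equation}\label{eq:bound}
 J(\mathbf f,\mathbf g)\ \ge\ \E M_0\ =\ \E\,V_0^{P_0}(0,E_1)\ \ge\
 \E\,V_0^{\zero}(0,E_1).
\end{equation}

\emph{Attainment.} Under $(\mathbf f^*,\mathbf g^*)$ we have $P_0=\zero$, and
the entries of $P_t$ from time $t$ onwards all equal $\hat X_t$. Write
$D_t=X_t-\hat X_{t-1}$. By \eqref{eq:shift}, the right side of \eqref{eq:step}
is $W_t^{\zero}(D_t,E_t)$, and the left side is
\[
 K_t(E_t)\quad\text{if }U_t=1,\qquad
 \rho_t(|D_t|)+V_t^{\zero}(D_t,E_t)\quad\text{if }U_t=0.
\]
These are the two terms whose minimum is $W_t^{\zero}(D_t,E_t)$. By (A2) and
Lemma~\ref{lem:main}(ii), the second is a non-decreasing function of $|D_t|$.
Hence $\mathbf f^*$ selects the smaller term, except possibly when
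$|D_t|=r_t(E_t)$.

On $\mathbb Z$ there is no exception, because a finite infimum in \eqref{eq:r}
is attained. On $\mathbb R^n$ the exception has probability zero: $D_t$ is
$Z_{t-1}$ plus an independent vector, so it has a density, and there are only
finitely many thresholds. Thus \eqref{eq:step} is almost surely an equality,
and equality holds throughout \eqref{eq:bound}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 3]{NBTV}. There the source stays
in a finite interval $\mathcal X\ni0$, and hence so do the estimates of
$\mathbf g^*$. In the notation of that theorem, take
$n_t(e,\pi_t)=\min\{r_t(e),|\mathcal X|\}$ and $\alpha_t=\beta_t=1$. We also
obtain the refinement in \cite[Lemma 5]{NBTV}: the rule is deterministic and
does not depend on the belief $\pi_t$. Computing it requires
\eqref{eq:K}--\eqref{eq:V} only for $a=\zero$, which is the dynamic program of
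that lemma.
\end{remark}

\section{Multi-dimensional Gaussian Source}\label{sec:gauss}

Now let the source in $\mathbb R^n$ obey
\[
 X_{t+1}=\lambda AX_t+Z_t,\qquad
 X_1\sim\mathcal N(0,s_1I),\quad Z_t\sim\mathcal N(0,s_2I)\quad(t\ge1),
\]
where $A$ is orthogonal and $\lambda,s_1,s_2>0$. The initial state, the noises
and the energy variables are independent. The battery, the messages and the
strategies are as in Section~\ref{sec:PF}.

\begin{problem}\label{prob:gauss}
For this source, minimize
$\E\sum_{t=1}^T\bigl(cU_t+|X_t-\hat X_t|^2\bigr)$ over all
$(\mathbf f,\mathbf g)$.
\end{problem}

\begin{theorem}\label{thm:gauss}
There are thresholds $R_t(e)\in[0,\infty]$, with $R_t(0)=\infty$, such that
Problem~\ref{prob:gauss} is solved by $\hat X_0=0$ and
\[
 U_t=1\iff|X_t-\lambda A\hat X_{t-1}|\ge R_t(E_t),\qquad
 \hat X_t=\begin{cases}X_t&\text{if }U_t=1,\\
 \lambda A\hat X_{t-1}&\text{if }U_t=0.\end{cases}
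\]
\end{theorem}
\begin{proof}
Put $X_t'=(\lambda A)^{-t}X_t$ and $\hat X_t'=(\lambda A)^{-t}\hat X_t$. This
known, invertible change of coordinates puts strategies in one-to-one
correspondence. The process $X_t'$ is a random walk. Its first state and its
increments $(\lambda A)^{-(t+1)}Z_t$ are independent centered Gaussian
vectors whose covariances are positive multiples of $I$, so (A1) holds. Also
\[
 |X_t-\hat X_t|^2=\lambda^{2t}|X_t'-\hat X_t'|^2,
\]
so (A2) holds with $\rho_t(r)=\lambda^{2t}r^2$. Apply Theorem~\ref{thm:main}.
In the original coordinates, $\hat X_t'=\hat X_{t-1}'$ reads
$\hat X_t=\lambda A\hat X_{t-1}$, and the thresholds become
$R_t(e)=\lambda^tr_t(e)$.
\end{proof}

This contains \cite[Theorem 5]{NBTV}. That theorem asserts that strategies of
this form, with thresholds that may depend on the belief, come arbitrarily
close to the optimal cost. Here the optimum is attained, and competing sensor
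strategies need not have open or closed transmission sets.

\section{Special Cases}\label{sec:special}

As noted in \cite{NBTV}, two earlier models arise from particular choices of
the energy process. Theorems~\ref{thm:main} and~\ref{thm:gauss} apply to both,
for the sources and distortions specified above.

\subsubsection{A Budget of Transmissions}
If $E_1=B$ and $N_t=0$, the sensor may transmit at most $B$ times. The
threshold depends on the time and on the number of transmissions left.

\subsubsection{Transmission Costs Only}
If $B=E_1=1$ and $N_t=1$ for $t\ge1$, the battery is always full. This is the
setting of \cite{LM,MH}, and the threshold depends on the time alone.

\section{Conclusion}\label{sec:conc}

For the symmetric unimodal sources considered here, joint optimality follows
from one inequality between the stopping problems of a plan and of its fold.
Folding the entries of a plan onto the source identifies the estimator. A fold
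that fixes the zero plan gives the threshold form of the sensor's rule. The
battery enters only through the constants $K_t(e)$ and an average over
arrivals, and the dimension of the source plays no role.

\appendices
\section{Proof of Claim \ref{claim:fold}}

Fix a fold $\phi$. We check that $\lhd$ is compatible with each operation in
\eqref{eq:W} and \eqref{eq:V}. Throughout, $x\in H$.

\textbf{Step 1 (distortion):}
\emph{$\rho_t(|\cdot-\phi(b)|)\lhd\rho_t(|\cdot-b|)$ for every $b\in\cS$.}

By \eqref{eq:mirror}, the pair $(|x-\phi(b)|,|\bar x-\phi(b)|)$ is the pair
$(|x-b|,|\bar x-b|)$ with its smaller member first. Since $\rho_t$ is
non-decreasing, both parts of \eqref{eq:rel} hold with equality.

\textbf{Step 2 (sums):}
\emph{If $u_k\lhd v_k$ and $w_k\ge0$ for all $k$, then
$\sum_kw_ku_k\lhd\sum_kw_kv_k$.}

This holds because \eqref{eq:rel} consists of three linear inequalities.

\textbf{Step 3 (truncation):}
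\emph{Let $K\in[0,\infty]$ and write $u^K=\min\{K,u\}$. If $u\lhd v$, then
$u^K\lhd v^K$.}

Truncation is monotone, so $u^K(x)\le\min\{v^K(x),v^K(\bar x)\}$. If neither
$v(x)$ nor $v(\bar x)$ exceeds $K$, then
\[
 u^K(x)+u^K(\bar x)\le u(x)+u(\bar x)\le v(x)+v(\bar x)
 =v^K(x)+v^K(\bar x).
\]
Otherwise one of $v^K(x),v^K(\bar x)$ equals $K$, and
\[
 u^K(x)+u^K(\bar x)\le\min\{v^K(x),v^K(\bar x)\}+K=v^K(x)+v^K(\bar x).
\]

\textbf{Step 4 (noise):}
\emph{Let $Q_th(x)=\E\,h(x+Z_t)$. If $u\lhd v$, then $Q_tu\lhd Q_tv$.}

For $y\in H$, put
\[
 \alpha(y)=\mu_t(|x-y|)-\mu_t(|x-\bar y|),\qquad
 \beta(y)=\mu_t(|x-\bar y|).
\]
Both are non-negative, by \eqref{eq:mirror} and (A1). Let $m$ be counting or
Lebesgue measure on $H$, with the mass of any point $y=\bar y$ halved. Pairing
$y$ with $\bar y$ and using \eqref{eq:mirror}, we have for every $h\ge0$
\begin{align*}
 Q_th(x)&=\int_H\Bigl(\alpha(y)\,h(y)
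   +\beta(y)\,[h(y)+h(\bar y)]\Bigr)\,m(dy),\\
 Q_th(\bar x)&=\int_H\Bigl(\alpha(y)\,h(\bar y)
   +\beta(y)\,[h(y)+h(\bar y)]\Bigr)\,m(dy).
\end{align*}
By \eqref{eq:rel}, the integrand for $Q_tu(x)$ is at most the integrand for
$Q_tv(x)$, and at most that for $Q_tv(\bar x)$. This is the first inequality
required. The second follows from
\[
 Q_th(x)+Q_th(\bar x)
 =\int_H\bigl(\alpha(y)+2\beta(y)\bigr)\,[h(y)+h(\bar y)]\,m(dy).
\]

\textbf{Step 5 (induction):}
The claim holds at time $T$, since $0\lhd0$. Suppose it holds at time $t\ge1$
for every $e$. The constant $K_t(e)$ is the same for both plans, so
Steps~1--3 applied to \eqref{eq:W} give
$W_t^{\phi(a)}(\cdot,e)\lhd W_t^a(\cdot,e)$ for every $e$. By \eqref{eq:V},
\[
 V_{t-1}^a(\cdot,e)=\sum_{k\ge0}\mathbb P(N_{t-1}=k)\;
 Q_{t-1}\bigl[W_t^a(\cdot,\min\{e+k,B\})\bigr],
\]
and likewise for $\phi(a)$. Steps~4 and~2 now give the claim at time $t-1$.
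\hfill$\square$

\end{document}
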